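\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\Mb}{\overline{M_+}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}
\title[The Locally Linear Embedding operator on manifolds with boundary]{Spectral Theory of the Locally Linear Embedding Operator on Arbitrary Compact Manifolds with Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

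\begin{abstract}
On a manifold with boundary, Locally Linear Embedding is described pointwise by a differential operator that changes from elliptic to hyperbolic near the boundary. Lyons showed that on the interval and the disc its $C^2$ eigenfunctions are those of a self-adjoint quasi-Neumann problem. We treat every compact manifold with boundary and every smooth positive sampling density. We characterize the $C^2$ eigenfunctions by a condition on the degenerate hypersurface, and prove that the spectrum is discrete, that the root functions are complete, and that a Weyl law holds. We then determine exactly when the operator is symmetric with respect to a weight. For a uniformly sampled Euclidean domain this happens only when every boundary component is a sphere, which disproves a conjecture of Lyons. Finally, we show that non-real eigenvalues occur.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

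This paper concerns the eigenvalue problem for the mixed-type operator associated with \textit{Locally Linear Embedding} (LLE), the dimension reduction method of Roweis and Saul \cite{RS}. The method approximates each data point by an affine combination of the points within distance $\epsilon$ and records the coefficients in a matrix $W$. For data sampled from a manifold, and with a suitable regularization, Wu and Wu \cite{WW18,WW} showed that $\epsilon^{-2}(I-W)$ acts on smooth functions like a second order differential operator $D_\epsilon$. When there is a boundary, $D_\epsilon$ changes type and comes with no boundary condition.

Let $(M,g)$ be a smooth, compact, connected Riemannian manifold of dimension $d\geq1$ with nonempty smooth boundary, and let $P>0$ be a smooth sampling density, not necessarily normalized. Put $t=\operatorname{dist}(\cdot,\p M)$ and $M_\epsilon=\{t<\epsilon\}$. We always take $\epsilon$ small enough that Fermi coordinates $(t,y)$ are defined on a neighborhood of $\overline{M_\epsilon}$. Let $\Delta'$ be the Laplacian of the level sets of $t$, and let $h=\Delta t$ be their (unnormalized) mean curvature. The operator of \cite[Def. 12]{WW}, with the sign convention of \cite{L}, is
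\begin{equation}\label{eq:D}
D_\epsilon u=\begin{cases}-b\,\p_t^2u-a\,\Delta'u-F\,\p_tu&\text{in }M_\epsilon,\\ -\kappa\Delta u&\text{in }M\setminus M_\epsilon,\end{cases}
\qquad F=\frac cP+ah,\qquad \kappa=\frac1{2(d+2)}.
\end{equation}
Here $a,b,c$ are explicit functions of $s=t/\epsilon$, given in Section \ref{sec:op}. The function $a$ is positive, and $b$ changes sign at a single point $s_0\in(0,1)$. If we set $x=t-s_0\epsilon$, then $D_\epsilon$ is elliptic in $M_+=\{x>0\}$, hyperbolic in $M_-=\{x<0\}$, and degenerate on $\Gamma=\{x=0\}$.

Lyons \cite{L} proposed to study the problem
\begin{equation}\label{eq:PDE}
D_\epsilon u=\lambda u\quad\text{on }M,\qquad u\in C^2(M).
\end{equation}
His main results \cite[Thms. 1.1, 1.2]{L} cover the unit interval and the unit disc, with $P=1$ and $\epsilon$ small. There he showed, by separation of variables and Frobenius series, that the $C^2$ requirement amounts to a quasi-Neumann condition on $\Gamma$. Under this condition $D_\epsilon$ is self-adjoint in a weighted space $L^2(M_+,w)$, with discrete nonnegative spectrum and only constants in its kernel. His result for other manifolds \cite[Thm. 1.6]{L} is conditional on a symmetric weak formulation, called admissibility, which he conjectured to hold in general \cite[Def. 1.5, Conj. 1]{L}. We solve \eqref{eq:PDE} without any symmetry, and we find that the self-adjointness seen on the disc is exceptional.

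\subsection{Eigenfunction properties on compact manifolds.}
By an \emph{eigenvalue} of $D_\epsilon$ we mean a number $\lambda\in\mathbb C$ for which \eqref{eq:PDE} has a nonzero solution. A \emph{root function} is a function $u$ such that $(D_\epsilon-\lambda)^ju$ lies in $C^2(M)$ for all $j\geq0$ and vanishes for some $j$. The multiplicity of $\lambda$ is the dimension of its space of root functions. The behavior of solutions at $\Gamma$ is governed by the function
\begin{equation}\label{eq:beta}
\beta(y)=\frac{\epsilon F|_\Gamma}{b'(s_0)}=\frac{\epsilon}{b'(s_0)}\left(\frac{c(s_0)}{P}+\frac{h}{2(d+1)}\right)\bigg|_\Gamma .
\end{equation}
In the two cases of \cite{L} it is a positive constant. In general it varies along $\Gamma$, and it is negative wherever the boundary is sufficiently convex. However, $\beta=O(\epsilon)$, so for every $M$ and $P$ we have $\beta>-1$ once $\epsilon$ is small.

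Fix a smooth positive function $m$ on $M_+$ that equals $x^{\beta(y)}$ near $\Gamma$. When $\beta>-1$, let $\HH$ be the completion of $C^\infty(\Mb)$ in the norm
\[
\|u\|_\HH^2=\int_{M_+}\big(|u|^2+|du|^2\big)\,m\,dv_g .
\]
We write $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. Our main result is proved in Section \ref{sec:pT1}.

\begin{theorem}\label{thm:main}
Assume that $\beta>-1$ on $\Gamma$, as is the case for all small $\epsilon$. Let $\lambda\in\mathbb C$ and let $u\in C^2(M_+)$ satisfy $D_\epsilon u=\lambda u$ in $M_+$. Then $u$ extends to a solution of \eqref{eq:PDE} if and only if
\begin{equation}\label{eq:BC2}
x^{1+\beta(y)}\,\p_x^2u\to0\quad\text{at every point of }\Gamma .
\end{equation}
The extension is unique, and it is smooth in $M_\epsilon$. If $\beta>0$ on $\Gamma$, then \eqref{eq:BC2} is equivalent to
\begin{equation}\label{eq:BC1}
x^{\beta(y)}\,\p_xu\to0\quad\text{at every point of }\Gamma .
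\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item The closure $T$ of $D_\epsilon|_{C^\infty(\Mb)}$ in $\HH$ has compact resolvent. Restriction to $M_+$ is a bijection from the root functions of $D_\epsilon$ to the root vectors of $T$, and these span a dense subspace of $\HH$.
\item The eigenvalues $\lambda_j$, repeated according to multiplicity, satisfy $\Re\lambda_j\to\infty$ and $|\Im\lambda_j|\leq C_\eta(1+|\lambda_j|)^{1/2+\eta}$ for every $\eta>0$. As $\Lambda\to\infty$,
\begin{equation}\label{eq:Weyl}
\#\{j:|\lambda_j|\leq\Lambda\}\sim C_W\Lambda^{d/2},\qquad C_W=\frac{\omega_d}{(2\pi)^d}\int_{M_+}a^{-\frac{d-1}2}\,b^{-\frac12}\,dv_g .
\end{equation}
\item If $\beta>0$ on $\Gamma$, then $0$ has multiplicity one, its eigenfunctions are constant, and every other eigenvalue has positive real part.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:BC1} is the quasi-Neumann condition of \cite{L}, because the Sturm--Liouville coefficient used there is comparable to $x^\beta$. Smooth functions need not satisfy it where $\beta\leq0$, and \eqref{eq:BC2} is its replacement. The constant $-1$ in the hypothesis cannot be lowered: below it, every complex number may be an eigenvalue (Remark \ref{rem:sharp}).

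We next ask when $D_\epsilon$ is self-adjoint. A \emph{weight} is a nonnegative function in $L^1_{\rm loc}(M_+)$ that does not vanish almost everywhere. Let $A$ be the leading coefficient tensor of $-D_\epsilon$, so that $A(du,d\bar u)=b|\p_tu|^2+a|\nabla'u|^2$ in $M_\epsilon$. The following two statements are proved in Section \ref{sec:sym}.

\begin{theorem}\label{thm:sym}
There is a weight $w$ for which $D_\epsilon$ is symmetric on $C_c^\infty(M_+)\subset L^2(M_+,w)$ if and only if
\begin{equation}\label{eq:S}
\frac cP+(a-b)h\quad\text{is locally constant on each level set of $t$ in }M_+\cap M_\epsilon .
\end{equation}
In that case $w$ is unique up to a constant factor, and it is integrable if and only if $\beta>0$ on $\Gamma$.

If \eqref{eq:S} holds and $\beta>0$, then $D_\epsilon$ is essentially self-adjoint on $C^\infty(\Mb)$, and the solutions of \eqref{eq:PDE} provide an orthonormal basis of $L^2(M_+,w)$. The eigenvalues are nonnegative and are the min-max values of the quotient $\int_{M_+}A(du,d\bar u)\,w\,dv_g\big/\int_{M_+}|u|^2w\,dv_g$.
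\end{theorem}

\begin{cor}\label{cor:sphere}
Let $P$ be constant. Then \eqref{eq:S} holds if and only if the level sets of $t$ in $M_+\cap M_\epsilon$ have locally constant mean curvature. If $M$ is a domain in $\mathbb R^d$ with $d\geq2$, this happens if and only if every component of $\p M$ is a round sphere.
\end{cor}

The interval and the unit disc with $P=1$ satisfy \eqref{eq:S}, and they have $\beta>0$ for small $\epsilon$ (see Section \ref{sec:op}). Thus we recover the description in \cite[Thms. 1.1--1.4]{L}. On the other hand, admissibility expresses $\langle D_\epsilon u,v\rangle_{L^2(M_+,w)}$ as a nonzero Hermitian form. By Corollary \ref{cor:sphere}, it fails on the region bounded by any noncircular ellipse, however small $\epsilon$ is. Hence \cite[Conj. 1]{L} is false.

The spectrum itself need not be real, even for constant density. The last result, proved in Section \ref{sec:nonreal}, shows this for both signs of $\beta$.

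\begin{theorem}\label{thm:nonreal}
Let $P$ be constant.
\begin{enumerate}[label=(\roman*)]
\item Let $M$ be the ball of radius $R$ in $\mathbb R^d$, $d\geq2$, and put $R_*=\frac{(d-1)P}{2(d+1)c(s_0)}$. If $R>R_*$, then for small $\epsilon$ all eigenvalues lie in $[0,\infty)$. If $R<R_*$, then for each $n$ and all sufficiently small $\epsilon$ there are at least $n$ distinct eigenvalues with imaginary part greater than $n$.
\item For every small $\epsilon$ there is a smooth metric on $[0,1]\times S^1$, a flat product near the boundary, for which $\beta$ is a positive constant and $D_\epsilon$ has a non-real eigenvalue.
\end{enumerate}
\end{theorem}

Like the theorems of \cite{L}, these results concern the operator $D_\epsilon$. We make no claim about the spectrum of the matrix $W$.

The degeneracy at $\Gamma$ is of Keldysh type, and two existing theories are close to our setting. When $\beta\geq0$, the restriction of $-D_\epsilon$ to $M_+$ is, apart from its limited smoothness at $t=\epsilon$, a generalized Kimura diffusion operator in the sense of Epstein and Mazzeo \cite{EM13}; see also the Schauder theory of Feehan and Pop \cite{FP}. For such operators with $\beta>0$, compactness of the resolvent and smoothness of weak solutions are proved in \cite{EM16}, using the measure $x^{\beta(y)-1}dv_g$. We take from that paper the use of a variable power weight and the absorption of the resulting logarithmic drift. Since that measure is infinite where $\beta\leq0$, we work one derivative higher, in $\HH$.

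The second theory is Vasy's \cite{V}, which treats operators of this form across the change of type and gives Fredholm properties and smoothness above a constant Sobolev threshold. Our continuation into $M_-$ adapts the energy estimate in Zworski's account \cite[Lem. 1]{Z} to $C^2$ solutions. Conditions \eqref{eq:BC2} and \eqref{eq:BC1} lie exactly at a threshold that varies with $y$, and we handle them by barriers. For variable exponents in the different class of uniformly degenerate equations, see Han and Xie \cite{HX}.

\subsection{Outline.}
Section \ref{sec:op} establishes the properties of the coefficients in every dimension. In Section \ref{sec:layer} we prove regularity at $\Gamma$ and continue solutions through the hyperbolic region. In Section \ref{sec:global} we realize $D_\epsilon$ as a weak perturbation of a self-adjoint operator in $\HH$ and prove Theorem \ref{thm:main}. Section \ref{sec:sym} contains the proof of Theorem \ref{thm:sym}, and Section \ref{sec:nonreal} constructs the non-real eigenvalues.

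\section{Construction and Properties of the Differential Operator}\label{sec:op}

For $s\geq0$, and with $\omega_0=1$, define the moments of a truncated unit ball by
\[
\sigma_k(s)=\omega_{d-1}\int_{-\min(s,1)}^1r^k(1-r^2)^{\frac{d-1}2}\,dr .
\]
The coefficients in \eqref{eq:D} are
\begin{equation}\label{eq:abc}
b=\frac{\sigma_2^2-\sigma_1\sigma_3}{2(\sigma_0\sigma_2-\sigma_1^2)},\qquad a=\frac{1-2b}{2(d+1)},\qquad c=\frac{\sigma_1}{\sigma_0\sigma_2-\sigma_1^2}.
\end{equation}
These are the functions of \cite[Def. 12]{WW}. The tangential moments used there reduce to the $\sigma_k$, because the square of a tangential coordinate has mean $(1-r^2)/(d+1)$ on the slice at height $r$. In \cite{WW} the coefficient $a$ multiplies the tangential second derivatives in normal coordinates. Their sum is the tangential trace of the Hessian, namely $\Delta'u+h\,\p_tu$, and this gives \eqref{eq:D}.

\begin{prop}\label{prop:coef}
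The functions $a,b,c$ are analytic on $[0,1)$ and $C^1$ on $[0,1]$. For $s\geq1$ we have $a=b=\kappa$ and $c=0$. The function $a$ is positive. The function $b$ has exactly one zero $s_0$, which lies in $(0,1)$, and $b'(s_0)>0$ and $c(s_0)>1/\omega_d$.
\end{prop}

In particular, $D_\epsilon$ has Lipschitz coefficients. On the interval $h=0$, so $\beta>0$. On the unit disc with $P=1$, we have $F|_\Gamma\to c(s_0)-\frac16>0$ as $\epsilon\to0$.

\begin{proof}[Proof of Proposition \ref{prop:coef}]
The denominators in \eqref{eq:abc} are positive by Cauchy--Schwarz, and the first two assertions follow from the formulas. Put $\rho(s)=\omega_{d-1}(1-s^2)^{(d-1)/2}$. For $0<s<1$ we have $\sigma_k'=(-s)^k\rho$, and $\sigma_k=\int_s^1r^k\rho(r)\,dr>0$ when $k$ is odd. Hence
\[
(\sigma_2^2-\sigma_1\sigma_3)'=\rho\,(2s^2\sigma_2+s\sigma_3+s^3\sigma_1)>0 .
\]
Since $b(0)<0$ by Cauchy--Schwarz and $b(1)=\kappa$, the zero is unique and simple.

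The function $a$ has the sign of $\sigma_2(\sigma_0-\sigma_2)-\sigma_1(\sigma_1-\sigma_3)$. All four factors are nonnegative; the first two increase with $s$ and the last two decrease. As $a(0)>0$, it follows that $a>0$. Finally, at $s_0$ we have $\sigma_2^2=\sigma_1\sigma_3\leq\sigma_1^2$, so $c(s_0)>\sigma_1/(\sigma_0\sigma_2)\geq1/\sigma_0\geq1/\omega_d$.
\end{proof}

In $M_\epsilon$ we can therefore write $b=x\,b_1(x)$ with $b_1$ smooth and positive. For integers $k\geq0$ put
\[
L_k=x\p_x^2+(\gamma+k)\p_x+Q,\qquad\gamma=F/b_1,\qquad Q=(a/b_1)\Delta' .
\]
Then $\gamma(0,y)=\beta(y)$, and the equation $(D_\epsilon-\lambda)u=f$ reads
\begin{equation}\label{eq:normal}
L_0u+\lambda b_1^{-1}u=-b_1^{-1}f\qquad\text{in }M_\epsilon .
\end{equation}
We fix $\delta_0\in(0,(1-s_0)\epsilon)$ such that $m=x^\beta$ for $x\leq\delta_0$. Derivatives in $y$ refer to a fixed finite atlas of $\Gamma$. Since $\Gamma$ is compact, the limits \eqref{eq:BC2} and \eqref{eq:BC1} are automatically uniform in $y$.

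\section{LLE in the Boundary Layer}\label{sec:layer}

The two propositions of this section take the place of the Frobenius method.

\subsection{Regularity on the elliptic side.}
The singular solutions of \eqref{eq:normal} behave formally like $x^{1-\beta(y)}$. The next statement shows that any improvement on this rate forces smoothness.

\begin{prop}\label{prop:reg}
Let $k\geq1$ be an integer such that $\tau=\beta+k-1$ is positive on $\Gamma$. Let $f$ be smooth on $\Mb\cap M_\epsilon$, and let $u\in C^2(M_+\cap M_\epsilon)$ solve $(D_\epsilon-\lambda)u=f$. If $\p_x^ku=o(x^{-\tau(y)})$ uniformly as $x\to0$, then $u$ is smooth up to $\Gamma$.
\end{prop}

For a real function $\theta\in C^\infty(\Gamma)$, let $S(\theta)$ be the space of smooth functions $v$ on $(0,\delta_0]\times\Gamma$ such that
\[
\p_x^i\p_y^\alpha v=O\big(x^{-\theta(y)-i-|\alpha|/2}\big)\qquad\text{for all }i,\alpha .
\]
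These spaces increase with $\theta$. They are preserved under multiplication by functions that are smooth up to $\Gamma$.

\begin{lemma}\label{lem:barrier}
Let $v$ be smooth on $(0,\delta_0]\times\Gamma$, let $k\geq0$, and put $\tau=\beta+k-1$.
\begin{enumerate}[label=(\alph*)]
\item If $v=O(x^{-\theta})$ and $(L_k+V)v\in S(\theta+1)$ for a function $V$ smooth up to $\Gamma$, then $v\in S(\theta)$.
\item If $0<\theta<\tau$ on $\Gamma$, $v=o(x^{-\tau})$, and $L_kv\in S(\theta+1)$, then $v\in S(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Near a point $(x_1,y_1)$ with $x_1$ small, substitute $x=x_1X$ and $y=y_1+\sqrt{x_1}\,Y$, where $|X-1|<\frac12$ and $|Y|<1$. The operator $x_1(L_k+V)$ becomes uniformly elliptic, with all derivatives of its coefficients bounded independently of $(x_1,y_1)$. On this box $x^{\theta(y)}$ is comparable to $x_1^{\theta(y_1)}$, because $\sqrt{x_1}\log x_1$ is bounded. Interior elliptic estimates give the claim.

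(b) We may assume that $v$ is real. For any $\vartheta\in C^\infty(\Gamma)$,
\begin{equation}\label{eq:power}
L_kx^{-\vartheta}=\vartheta(\vartheta-\tau)\,x^{-\vartheta-1}+O(x^{-\vartheta}\log^2x)\qquad\text{as }x\to0.
\end{equation}
Fix a constant $0<\eta<\min(1,\min\tau)$ and put $\Phi=x^{-\tau}+x^{\eta-\tau}$. By \eqref{eq:power},
\[
L_k\Phi=-\eta(\tau-\eta)x^{\eta-\tau-1}+O(x^{-\tau}\log^2x).
\]
So there are $\delta,c_1>0$ such that $L_k\Phi\leq0$ and $L_kx^{-\theta}\leq-c_1x^{-\theta-1}$ for $x\leq\delta$. Choose $C$ so large that $L_k(Cx^{-\theta}\pm v)\leq0$ for $x\leq\delta$ and $Cx^{-\theta}\geq|v|$ at $x=\delta$. For every $\eta'>0$, the supersolutions $Cx^{-\theta}+\eta'\Phi\pm v$ are positive at $x=\delta$ and near $x=0$. By the maximum principle they are nonnegative in between. Letting $\eta'\to0$ gives $v=O(x^{-\theta})$, and (a) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
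By ellipticity, $u$ is smooth in $M_+\cap M_\epsilon$. Put $v=\p_x^ku$. Differentiating \eqref{eq:normal} $k$ times gives
\begin{equation}\label{eq:Lk}
L_kv=f_k+B_kv+\sum_{j<k}B_j\p_x^ju .
\end{equation}
Here $f_k$ and $B_k$ are functions, the remaining $B_j$ are tangential operators of order at most two, and all of them are smooth up to $\Gamma$. We claim that for $\theta>0$,
\begin{equation}\label{eq:gain}
v\in S(\theta)\quad\Longrightarrow\quad L_kv\in S(\theta).
\end{equation}
Integration from $x=\delta_0$ shows that $\p_x\varphi\in S(\theta+1)$ implies $\varphi\in S(\theta)$. If $v\in S(\theta)$ and $|\alpha|\leq2$, then $\p_y^\alpha v\in S(\theta+1)$. Therefore $\p_y^\alpha\p_x^ju\in S(\theta)$ for $j=k-1,\dots,0$ in turn, and \eqref{eq:gain} follows from \eqref{eq:Lk}.

Integrating the hypothesis gives $u=O(x^{-\tau})$. By \eqref{eq:normal} and Lemma \ref{lem:barrier}(a), $u\in S(\tau)$, and so $v\in S(\tau+k)$. Since $v=O(x^{-\tau})$, we can apply \eqref{eq:gain} and Lemma \ref{lem:barrier}(a) $k$ times to get $v\in S(\tau)$.

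Fix an integer $N>\max(1,\max\tau)$ and put $\theta_j=j\tau/N$. If $v\in S(\theta_j)$ with $2\leq j\leq N$, then $L_kv\in S(\theta_{j-1}+1)$ by \eqref{eq:gain}, and Lemma \ref{lem:barrier}(b) gives $v\in S(\theta_{j-1})$. Thus $v\in S(\tau/N)\subset S(1)$. In particular,
\[
\p_x^{k+1}u=O(x^{-1-\tau/N})=o(x^{-\tau-1}),
\]
which is the hypothesis with $k+1$ in place of $k$. By induction, $\p_x^j\p_y^\alpha u=O(x^{-1-|\alpha|/2})$ for all $j\geq k$ and all $\alpha$. The exponent is independent of $j$, so repeated integration in $x$ shows that every derivative of $u$ is bounded.
\end{proof}

\subsection{Continuation into the hyperbolic region.}
We now show that $M_-$ imposes no condition on a solution and admits no additional ones.

\begin{prop}\label{prop:hyp}
Assume $\beta>-1$. Let $f$ be smooth on $M_\epsilon$, and let $u$ be a smooth solution of $(D_\epsilon-\lambda)u=f$ on $\Mb\cap M_\epsilon$. Then $u$ has exactly one extension to a solution in $C^2(M_\epsilon)$, and this extension is smooth.
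\end{prop}

\begin{proof}
Put $z=-x\in[0,s_0\epsilon]$. In $M_-$ the equation has the form
\begin{equation}\label{eq:wave}
zv_{zz}+\gamma v_z-Qv-\lambda b_1^{-1}v=\varphi ,
\end{equation}
which is strictly hyperbolic for $z>0$. With integrals taken over the level sets of $z$, define
\[
E[v](z)=\int\Big(z|v_z|^2+\frac a{b_1}|\nabla'v|^2+|v|^2\Big).
\]
For a $C^2$ solution of \eqref{eq:wave}, integration by parts gives
\[
E'=\int\Big((1-2\gamma)|v_z|^2+2\Re(\varphi\bar v_z)+O(|v||v_z|)\Big)+O(E).
\]
Since $\beta>-1$, we have $1-2\gamma\leq3+Cz$. Hence
\begin{equation}\label{eq:energy}
E'\leq\big(3z^{-1}+Cz^{-1/2}\big)E+2\int|\varphi||v_z| .
\end{equation}

\emph{Uniqueness.} The difference $v$ of two $C^2$ extensions solves \eqref{eq:wave} with $\varphi=0$, and its derivatives of order at most two vanish on $\Gamma$. Thus $v_{zz}=o(1)$, $v_z=o(z)$ and $v=o(z^2)$, and the equation gives $Qv=o(z)$. Since $\int(a/b_1)|\nabla'v|^2=-\int\bar v\,Qv$, we get $E=o(z^3)$. By \eqref{eq:energy}, the function $z^{-3}\exp(-2C\sqrt z)E$ is nonincreasing. It tends to zero as $z\to0$, so $v=0$.

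\emph{Existence.} Extend $u$ smoothly across $\Gamma$ in any way. To correct this extension, it suffices to solve \eqref{eq:wave} for a smooth $\varphi$ that vanishes to infinite order at $z=0$, with a solution of the same kind. Let $\chi$ be smooth, zero near $0$ and one on $[1,\infty)$, and put $\varphi_n=\chi(nz)\varphi$. Each derivative of $\varphi_n$ is $O(z^N)$ for every $N$, uniformly in $n$. By strict hyperbolicity there is a smooth solution $v_n$ with source $\varphi_n$ that vanishes near $z=0$.

Choose finitely many vector fields spanning $T\Gamma$, and let $E_l$ be the sum of $E[Zv_n]$ over all products $Z$ of at most $l$ of them. Commuting $Z$ through \eqref{eq:wave} produces terms whose $L^2$ norm is $O(z^{-1/2}E_l^{1/2})$. So \eqref{eq:energy} gives $E_l'\leq C_lz^{-1}E_l+C_l\|\varphi_n\|_{H^l(\Gamma)}^2$, and
\[
E_l(z)\leq C_lz^{C_l}\int_0^z\zeta^{-C_l}\|\varphi_n(\zeta)\|^2_{H^l(\Gamma)}\,d\zeta=O(z^N)
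\]
for all $l$ and $N$, uniformly in $n$. By Sobolev embedding and the equation, every derivative of $v_n$ obeys the same bounds. A subsequence converges to the required solution.
\end{proof}

\begin{rem}\label{rem:sharp}
Take $P=1$ and the metric $dt^2+e^{-2Kt}dy^2$ on $[0,1]\times S^1$. Near the boundary circle $\{0\}\times S^1$ we have $h=-K$, so a suitable $K$ gives $\beta$ any prescribed value below $-1$ there. The equation $bf''+Ff'+\lambda f=0$ has a regular singular point at $x=0$, with exponents $0$ and $1-\beta>2$. Take its solution $|x|^{1-\beta}(1+O(x))$ on this component of $M_-$ and extend it by zero. The result solves \eqref{eq:PDE}, whatever the value of $\lambda\in\mathbb C$.
\end{rem}

\section{LLE on a Compact Manifold}\label{sec:global}

Throughout this section $\beta>-1$. We first construct the operator $T$ and identify its domain, and then we prove Theorem \ref{thm:main}.

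\subsection{Presentation of the operator in a weighted Sobolev space.}
For $u,v\in C^\infty(\Mb)$, put
\[
q_0(u,v)=\int_{M_+}A^{ij}\langle\nabla_idu,\nabla_jdv\rangle\,m\,dv_g,\qquad\|u\|_\VV^2=q_0(u,u)+\|u\|_\HH^2 .
\]
Let $\VV\subset\HH\cap H^2_{\rm loc}(M_+)$ be the completion in this norm. We write $\Theta(u)^2m$ for the integrand of $\|u\|_\VV^2$. Near $\Gamma$,
\begin{equation}\label{eq:Theta}
\Theta(u)\asymp\sqrt x\,|u_{xx}|+|\p_yu_x|+|\p_y^2u|+|du|+|u| .
\end{equation}
Fix real smooth vector fields $Z_0,\dots,Z_p$ that span the tangent space at each point of $\Mb$. We choose them so that, for $x\leq\delta_0$, $Z_0=\p_x$ and the others are tangential and independent of $x$.

We use Hardy's inequality in the following form. If $\alpha>-1$ and $\varphi\in C^1[0,\delta]$ vanishes at $\delta$, then
\begin{equation}\label{eq:Hardy}
\int_0^\delta x^\alpha|\varphi|^2dx\leq\frac4{(\alpha+1)^2}\int_0^\delta x^{\alpha+2}|\varphi'|^2dx .
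\end{equation}
Fix a constant $0<\vartheta<\min(1,1+\min\beta)$. For each $y$, apply \eqref{eq:Hardy} with $\alpha=\beta(y)-\vartheta$ to cutoffs of $u$ and of the $Z_iu$. This gives
\begin{equation}\label{eq:tail}
\int_{M_+}x^{-\vartheta}\big(|u|^2+|du|^2\big)\,m\,dv_g\leq C\|u\|_\VV^2 .
\end{equation}
Together with Rellich's theorem away from $\Gamma$, it shows that the inclusion $\VV\subset\HH$ is compact.

The coefficients of $D_\epsilon$ are not smooth at $t=\epsilon$, so we allow changes away from $\Gamma$. A \emph{modification} of $D_\epsilon$ is an operator $D=-A^{ij}\nabla_i\nabla_j-V^i\p_i$ with real Lipschitz coefficients that is elliptic in $M_+$ and equals $D_\epsilon$ for $x\leq\delta_0$. Its form $q_0$ is defined with its own tensor $A$, which changes the norm of $\VV$ only to an equivalent one.

\begin{lemma}\label{lem:form}
Let $D$ be a modification of $D_\epsilon$. For $u,v\in C^\infty(\Mb)$ we have $\langle Du,v\rangle_\HH=q_0(u,v)+q_1(u,v)$, where for every $0<\eta<1$,
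\begin{equation}\label{eq:q1}
|q_1(u,v)|\leq C_\eta\|u\|_\VV\,\|v\|_\VV^{\eta}\,\|v\|_\HH^{1-\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $U=du$, $\mathcal LU=-m^{-1}\nabla_i(mA^{ij}\nabla_jU)$ and $\ell=1+|\log x|$. We claim that
\begin{equation}\label{eq:pointwise}
|Du|+|d(Du)-\mathcal LU|\leq C\ell\,\Theta(u).
\end{equation}
The bound on $Du$ is immediate. Away from $\Gamma$, the other bound holds because the third order terms cancel. Near $\Gamma$, the components in Fermi coordinates are
\begin{align*}
\p_j(Du)&=-b\,\p_x^2U_j-a\Delta'U_j-F\,\p_xU_j-(\p_jb)\,u_{xx}+O(\Theta(u)),\\
(\mathcal LU)_j&=-b\,\p_x^2U_j-a\Delta'U_j-(\p_xb+\beta b_1)\,\p_xU_j+O(\ell\,\Theta(u)),
\end{align*}
where the logarithm comes from $\p_y\log m$. If $j$ is tangential, then $\p_jb=0$, and $\p_xU_j=\p_ju_x=O(\Theta(u))$ by \eqref{eq:Theta}. In the normal component the displayed terms differ by $(\beta b_1-F)u_{xx}$, and $\beta b_1-F=O(x)$. This proves \eqref{eq:pointwise}.

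Integration by parts on $\{x>\delta\}$ leaves a boundary term of size $O(\delta^{1+\min\beta})$, so $\int\langle\mathcal LU,dv\rangle\,m\,dv_g=q_0(u,v)$. Hence
\[
|q_1(u,v)|\leq C\|u\|_\VV\,\big\|\ell\,(|v|+|dv|)\big\|_{L^2(m)} .
\]
Since $\ell^2\leq C_\eta x^{-\eta\vartheta}$, H\"older's inequality and \eqref{eq:tail} give \eqref{eq:q1}.
\end{proof}

By Lemma \ref{lem:form}, the form $q=q_0+q_1$ is bounded on $\VV$, and for large $\mu$,
\begin{equation}\label{eq:Garding}
\Re q(u,u)+\mu\|u\|_\HH^2\geq\tfrac12\|u\|_\VV^2 .
\end{equation}
It therefore defines an $m$-sectorial operator $T_D$ in $\HH$ with compact resolvent \cite[Ch. VI]{K}, and $T_D$ extends $D|_{C^\infty(\Mb)}$. Because the inner product of $\HH$ involves derivatives, we still have to show that $T_D$ acts as the differential operator $D$ on its whole domain.

\begin{lemma}\label{lem:smooth}
Let $D$ be a modification with smooth coefficients. Then $C^\infty(\Mb)$ is a core for $T_D$. If $u\in\Dom T_D$ and $(T_D-\lambda)u\in C^\infty(\Mb)$, then $u\in C^\infty(\Mb)$.
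\end{lemma}

\begin{proof}
Fix an integer $k>d/2+3$. We give the unweighted space $H^k=H^k(M_+)\subset C^3(\Mb)$ the inner product $\langle u,v\rangle_k=\sum_{|I|\leq k}\int Z^Iu\,\overline{Z^Iv}\,dv_g$, where $Z^I$ runs over products of the $Z_i$. Put
\[
N_k(u)^2=\|u\|_k^2+\sum_{|I|\leq k}\int A\big(dZ^Iu,d\overline{Z^Iu}\big)\,dv_g .
\]
This controls in $L^2$ all derivatives of order at most $k+1$, except that near $\Gamma$ the derivative $\p_x^{k+1}u$ carries a factor $\sqrt x$. The proof of \eqref{eq:tail}, with $\beta$ replaced by $0$, shows that sets bounded in $N_k$ are precompact in $H^k$.

\emph{Step 1.} We show that for large $\mu$ and all $u\in C^\infty(\Mb)$,
\begin{equation}\label{eq:Hk}
\Re\langle(D+\mu)u,u\rangle_k\geq\tfrac12N_k(u)^2 .
\end{equation}
Write $Z^IDu=-\Div(A\,dZ^Iu)+R_Iu$, where $R_I$ has order at most $|I|+1$. Paired with $Z^Iu$, the first term gives the corresponding integral in $N_k(u)^2$. There is no boundary term, since $b=0$ on $\Gamma$. Because $b$ depends only on $x$, the derivative $\p_x^{k+1}u$ occurs in $R_Iu$ near $\Gamma$ only when $Z^I=Z_0^k$. All other remainders are $O(N_k(u))$ in $L^2$. For $v=Z_0^ku$, the remainder is $-\psi\,\p_xv$ plus a term that is $O(N_k(u))$ in $L^2$. Here $\psi$ is smooth and supported near $\Gamma$, and
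\[
\psi|_\Gamma=F+(k-1)\p_xb=b_1(0)(\beta+k-1)>0 .
\]
Therefore
\[
-\Re\int\psi\,v_x\bar v\,dv_g=\frac12\int_\Gamma\psi|v|^2+O(\|u\|_k^2)\geq-C\|u\|_k^2 .
\]
Altogether $\Re\langle Du,u\rangle_k\geq N_k(u)^2-CN_k(u)\|u\|_k$, which implies \eqref{eq:Hk}. We take $\mu$ so large that \eqref{eq:Garding} holds as well.

\emph{Step 2.} We solve $(D+\mu)u=f\in H^k$ by Galerkin's method with a special basis, a device familiar from \cite{T}. Choose $\varphi_i\in C_c^\infty(M_+)$ with dense span in $L^2$. Define $v_i\in H^k$ by $\langle v,v_i\rangle_k=\int v\bar\varphi_i\,dv_g$ for all $v\in H^k$. This is a coercive Neumann problem with smooth coefficients and data, so $v_i\in C^\infty(\Mb)$ \cite[Ch. 7]{F}.

By \eqref{eq:Hk} there is $u_n\in\operatorname{span}(v_1,\dots,v_n)$ such that $\langle(D+\mu)u_n-f,v_i\rangle_k=0$ for $i\leq n$, and $N_k(u_n)\leq2\|f\|_k$. A subsequence converges in $H^k$ to some $u$. Passing to the limit in $\int((D+\mu)u_n-f)\bar\varphi_i\,dv_g=0$ gives $(D+\mu)u=f$. The convergence also holds in $C^3$, so $u$ lies in the domain of the closure of $D|_{C^\infty(\Mb)}$ in $\HH$. As $H^k$ is dense in $\HH$, the range $(D+\mu)C^\infty(\Mb)$ is dense, and the closure equals $T_D$. The bound on $N_k(u_n)$ also shows that $\mathcal R=(T_D+\mu)^{-1}$ restricts to a compact operator on $H^k$.

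\emph{Step 3.} Suppose that $(T_D-\lambda)u=f$ is smooth, and put $B=I-(\lambda+\mu)\mathcal R$. Then $Bu=\mathcal Rf\in H^k$, and $B$ is Fredholm of index zero on both $H^k$ and $\HH$. Let $Y$ be a complement of $BH^k$ in $H^k$. The closed subspace $B\HH+Y$ contains $H^k$, so it is all of $\HH$. Hence
\[
\dim\ker B|_\HH=\operatorname{codim}B\HH\leq\dim Y=\dim\ker B|_{H^k} .
\]
It follows that the two kernels coincide and that $B\HH\cap Y=0$. Thus $Bu\in BH^k$, and so $u\in H^k$. Since $k$ is arbitrary, $u$ is smooth.
\end{proof}

\begin{prop}\label{prop:domain}
The closure $T$ of $D_\epsilon|_{C^\infty(\Mb)}$ equals $T_{D_\epsilon}$. Its domain lies in $H^3_{\rm loc}(M_+)$ and contains every function in $H^3_{\rm loc}(M_+)$ that is smooth up to $\Gamma$ on a neighborhood of $\Gamma$. If $u\in\Dom T$ and $(T-\lambda)u$ is smooth on $\{0\leq x<\delta_0\}$, then so is $u$.
\end{prop}

\begin{proof}
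Choose a smooth modification $D$. Put $D^\tau=(1-\tau)D+\tau D_\epsilon$ for $0\leq\tau\leq1$, and let $X=\Dom T_D$ with the graph norm. The interior estimate for operators with Lipschitz coefficients gives
\[
\|u\|_{H^3(x>\delta)}\leq C_\delta\big(\|D^\tau u\|_\HH+\|u\|_\HH\big)
\]
for smooth $u$, uniformly in $\tau$. Since $D^\tau-D$ is supported in $\{x\geq\delta_0\}$, each $D^\tau$ extends to a bounded map $X\to\HH$. Inequality \eqref{eq:Garding} is also uniform in $\tau$, and together the two estimates give $\|u\|_X\leq C\|(D^\tau+\mu)u\|_\HH$. By the method of continuity, $D_\epsilon+\mu:X\to\HH$ is an isomorphism. Thus $T=T_{D_\epsilon}$ and $\Dom T=X\subset H^3_{\rm loc}$. By approximation, $X$ contains the compactly supported $H^3$ functions, which gives the second assertion.

Finally, let $u$ be as in the last assertion. It is smooth for $0<x<\delta_0$ by ellipticity. Let $\chi$ be a cutoff supported in $\{x<\delta_0\}$ and equal to one near $\Gamma$. Then $\chi u=u-(1-\chi)u\in X$, and $(T_D-\lambda)(\chi u)=\chi(T-\lambda)u+[D,\chi]u$ is smooth on $\Mb$. Lemma \ref{lem:smooth} applies.
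\end{proof}

The next proposition gives the eigenvalue asymptotics of the symmetric part.

\begin{prop}\label{prop:count}
Let $n_0(\Lambda)$ be the number of min-max values of $\|u\|_\VV^2/\|u\|_\HH^2$ on $\VV$ that are at most $\Lambda$. Then $n_0(\Lambda)\sim C_W\Lambda^{d/2}$.
\end{prop}

\begin{proof}
We use the Weyl formula for a ratio of differential forms \cite{BS}. On a bounded Lipschitz domain $\Omega$, consider Hermitian forms of orders two and one that are equivalent to the squared $H^2$ and $H^1$ norms. Suppose their coefficients are bounded and their leading symbols $p_4,p_2$ are continuous. Then the counting function of their ratio, on either $H^2(\Omega)$ or $H^2_0(\Omega)$, is asymptotic to $(2\pi)^{-d}\operatorname{vol}\{\xi\in T^*\Omega:p_4(\xi)\leq\Lambda p_2(\xi)\}$. By bracketing over coordinate patches, the same holds on $\Omega=\{x>\delta\}$.

In our case $p_4/p_2=A(\xi,\xi)$. So both counting functions on $\Omega$ are asymptotic to $C_W(\delta)\Lambda^{d/2}$, where $C_W(\delta)$ is defined as in \eqref{eq:Weyl} with the integral restricted to $\Omega$. As $H_0^2(\Omega)\subset\VV$, letting $\delta\to0$ gives the lower bound.

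For the upper bound, it suffices to find, for large $\Lambda$, at most $C\sqrt\delta\,\Lambda^{d/2}$ linear conditions on $u$ that imply
\begin{equation}\label{eq:strip}
\int_{x<\delta}\Theta(u)^2\,m\,dv_g\geq2\Lambda\int_{x<\delta}\big(|u|^2+|du|^2\big)\,m\,dv_g ,
\end{equation}
with $C$ independent of $\delta$. Indeed, bracketing then gives $\limsup\Lambda^{-d/2}n_0(\Lambda)\leq C_W(\delta)+C\sqrt\delta$.

Put $r=\sqrt x$. The measure $m\,dv_g$ is comparable to $r^{2\beta(y)+1}dr\,dy$, and $x|\varphi_x|^2+|\nabla'\varphi|^2$ is comparable to $|\nabla_{r,y}\varphi|^2$. For small $\rho$, cover $\{\rho<r<\sqrt\delta\}$ by $O(\sqrt\delta\,\rho^{-d})$ coordinate cubes of side $\rho$ that are contained in it and have bounded overlap. On each cube the weight varies by a bounded factor, because $\rho\log\rho$ is bounded. If $\varphi$ has mean zero on every cube, Poincar\'e's inequality gives
\[
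\int_{\rho<r<\sqrt\delta}|\varphi|^2\,m\,dv_g\leq C\rho^2\int_{r<\sqrt\delta}|\nabla_{r,y}\varphi|^2\,m\,dv_g .
\]
Next apply \eqref{eq:Hardy} on $0<r<2\rho$, with $\alpha=2\beta+1>-1$, to a cutoff of $\varphi$. This gives
\[
\int_{r<\rho}|\varphi|^2\,m\,dv_g\leq C\int_{\rho<r<2\rho}|\varphi|^2\,m\,dv_g+C\rho^2\int_{r<2\rho}|\varphi_r|^2\,m\,dv_g .
\]
Impose the mean zero conditions on $\varphi=u,Z_0u,\dots,Z_pu$. For these functions $|\nabla_{r,y}\varphi|\leq C\Theta(u)$. Taking $\rho$ to be a small multiple of $\Lambda^{-1/2}$ yields \eqref{eq:strip}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}\label{sec:pT1}
A function in $C^2(M)$ satisfies \eqref{eq:BC2}, and it satisfies \eqref{eq:BC1} if $\beta>0$. Conversely, suppose that a solution in $M_+$ satisfies \eqref{eq:BC2}, or that $\beta>0$ and it satisfies \eqref{eq:BC1}. Proposition \ref{prop:reg}, with $k=2$ or $k=1$ respectively, shows that it is smooth up to $\Gamma$. Proposition \ref{prop:hyp} then provides the unique $C^2$ extension, which is smooth in $M_\epsilon$.

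\emph{Root functions.} We argue by induction along a Jordan chain. By Proposition \ref{prop:reg} with $k=2$, a root function is smooth on $\Mb\cap M_\epsilon$. It lies in $H^3_{\rm loc}(M_+)$ by interior regularity \cite[Thm. 9.19]{GT}. So its restriction is a root vector of $T$, by Proposition \ref{prop:domain}. Conversely, a root vector of $T$ is smooth near $\Gamma$ by Proposition \ref{prop:domain}. By interior regularity it is $C^2$ in $M_+$ and smooth in $M_+\cap M_\epsilon$. Proposition \ref{prop:hyp} extends it to exactly one root function.

\emph{Completeness and counting.} Define operators $G$ and $K$ on $\VV$ by
\[
\langle Gu,v\rangle_\VV=\langle u,v\rangle_\HH,\qquad\langle Ku,v\rangle_\VV=q_1(u,v)+(\mu-1)\langle u,v\rangle_\HH .
\]
The operator $G$ is compact, positive and injective, and $n_0$ counts the reciprocals of its eigenvalues. By \eqref{eq:q1}, $\|K^*v\|_\VV\leq C\|v\|_\VV^{1/2}\|v\|_\HH^{1/2}$, so $K$ is compact. By \eqref{eq:Garding}, $I+K$ is invertible, and
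\[
(T+\mu)^{-1}\big|_\VV=(I+K)^{-1}G .
\]
We now apply two theorems of Keldysh \cite[Ch. V, \S8 and \S11]{GK}. Let $G$ be compact, positive and injective, with a counting function of characteristic values asymptotic to a positive multiple of a positive power. Let $K$ be compact with $I+K$ invertible. Then the root vectors of $(I+K)^{-1}G$ are complete, and the moduli of its characteristic values have the same counting asymptotics as those of $G$. Since $\VV$ is dense in $\HH$ and contains $\Dom T$, Proposition \ref{prop:count} gives (i) and \eqref{eq:Weyl}.

If $Tu=\lambda u$ and $\|u\|_\HH=1$, then $\lambda=q_0(u,u)+q_1(u,u)$. Thus $\|u\|_\VV^2\leq2(\Re\lambda+\mu)$ and $|\Im\lambda|\leq C_\eta\|u\|_\VV^{1+\eta}$. This completes the proof of (ii).

\emph{The case $\beta>0$.} Let $\varphi\in C^2(\Mb)$ be real. At any local maximum of $\varphi$ on $\Mb$ we have $D_\epsilon\varphi\geq0$. At a point of $\Gamma$ this holds because $b=0$, $F>0$, $\varphi_x\leq0$ and $\Delta'\varphi\leq0$ there.

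Let $u$ be an eigenfunction with $\Re\lambda\leq0$, and put $\varphi=|u|^2$. On $\Mb$,
\begin{equation}\label{eq:sub}
D_\epsilon\varphi=2\Re\lambda\,|u|^2-2A(du,d\bar u)\leq0 .
\end{equation}
Suppose that $\varphi$ is not constant on $\Mb$. By the strong maximum principle, its maximum over $\Mb$ is attained only on $\Gamma$. Choose $\delta$ such that $F>0$ for $0\leq x\leq\delta$. For small $\eta>0$, the maximum of $\varphi+\eta x$ over this strip is attained where $x<\delta$. This contradicts $D_\epsilon(\varphi+\eta x)\leq-\eta F<0$. So $\varphi$ is constant on $\Mb$, and \eqref{eq:sub} shows that $u$ is constant there. By uniqueness of the extension, $u$ is constant on $M$ and $\lambda=0$. Lastly, $D_\epsilon v=-1$ is impossible at a maximum of $\Re v$ on $\Mb$, so there are no further root functions at $0$. \qed

\section{Proof of Theorem \ref{thm:sym}}\label{sec:sym}

Put $\xi=c/P+(a-b)h-\p_tb$ in $M_\epsilon$, and $\xi=0$ elsewhere. Then
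\begin{equation}\label{eq:div}
D_\epsilon u=-\Div(A\,du)-\xi\,\p_tu .
\end{equation}
Condition \eqref{eq:S} says that $\xi$ depends only on $t$ in each component of $M_+\cap M_\epsilon$. We follow the classical argument that a reversible diffusion has a gradient drift.

Suppose that $D_\epsilon$ is symmetric for a weight $w$. Given $\varphi\in C_c^\infty(M_+)$, we pair it with a test function equal to one near its support and get $\int(D_\epsilon\varphi)\,w\,dv_g=0$. Take $\varphi=uv$ with real $u,v\in C_c^\infty(M_+)$. The product rule and symmetry give $\int v\,(D_\epsilon u)\,w\,dv_g=\int A(du,dv)\,w\,dv_g$. By \eqref{eq:div}, this means that
\[
\int\Big(\Div Y+\frac\xi b\,dt(Y)\Big)\,w\,dv_g=0\qquad\text{for }Y=vA\,du .
\]
By dominated convergence the identity extends to compactly supported Lipschitz $v$. Since $A$ is invertible in $M_+$, every smooth compactly supported vector field is a finite sum of such fields $Y$. Hence, in the sense of distributions,
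\begin{equation}\label{eq:dw}
dw=w\,\frac\xi b\,dt .
\end{equation}
So $w$ is constant on the connected set $\{t>\epsilon\}$. In each component of a slightly enlarged collar, it is a locally absolutely continuous function of $t$ alone, and $w'=w\xi/b$. By Gr\"onwall's inequality, $w$ vanishes either everywhere or nowhere. Thus $w>0$, and $\xi=bw'/w$ depends only on $t$. This proves \eqref{eq:S} and the uniqueness of $w$.

Conversely, assume \eqref{eq:S}. Put $w=1$ outside $M_\epsilon$, and $w=\exp(-\int_t^\epsilon\xi/b)$ in each component of $M_+\cap M_\epsilon$. Then $D_\epsilon u=-w^{-1}\Div(wA\,du)$, which is symmetric on test functions. Near $\Gamma$ we have $\xi/b=(\beta-1)/x+O(1)$. So $w\asymp x^{\beta-1}$, and $w$ is integrable exactly when $\beta>0$.

Assume in addition that $\beta>0$. Then $bw\to0$ at $\Gamma$, and therefore
\[
\langle D_\epsilon u,v\rangle_{L^2(M_+,w)}=\int_{M_+}A(du,d\bar v)\,w\,dv_g\qquad\text{for }u,v\in C^\infty(\Mb).
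\]
By \eqref{eq:Hardy} with $\alpha=\beta-1$, the space $\HH$ embeds continuously and densely in $L^2(M_+,w)$. The range $(D_\epsilon+\mu)C^\infty(\Mb)$ is dense in $\HH$, hence in $L^2(M_+,w)$. So the nonnegative symmetric operator $D_\epsilon|_{C^\infty(\Mb)}$ is essentially self-adjoint, and its closure extends $T$. In particular, the root vectors of $T$ are eigenvectors. They are complete in $L^2(M_+,w)$ by Theorem \ref{thm:main}(i). The remaining assertions follow from the min-max principle. \qed

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
The function $a-b$ is analytic on $[s_0,1)$ and positive at $s_0$, so its zeros there are isolated. By continuity, \eqref{eq:S} with constant $P$ is then equivalent to $h$ being locally constant on the level sets. In $\mathbb R^d$, a compact connected embedded hypersurface of constant mean curvature is a round sphere \cite{A}. Hypersurfaces parallel to a sphere are spheres, and both implications follow.
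\end{proof}

\section{LLE on the Ball and the Cylinder}\label{sec:nonreal}

In this section $P$ is constant. On the ball we separate variables and use the Bessel matching procedure of \cite[Sec. 4]{L}, with a complex spectral parameter. On the cylinder we split a multiple eigenvalue by perturbing the metric.

\subsection{Proof of Theorem \ref{thm:nonreal}(i).}
On the ball, $h=-(d-1)/(R-t)$. As $\epsilon\to0$,
\[
F|_\Gamma\to F_0=\frac{d-1}{2(d+1)}\Big(\frac1{R_*}-\frac1R\Big).
\]
If $R>R_*$, then $\beta>0$ for small $\epsilon$, and Theorem \ref{thm:sym} applies. From now on let $R<R_*$, so that $F_0<0$.

Let $Y_l$ be a spherical harmonic of degree $l$. Put $\nu=l+\frac{d-2}2$ and $\Lambda_l=l(l+d-2)=\nu^2+O(1)$. We look for an eigenfunction that equals $f(s)Y_l$ in the boundary layer. With $\varphi=\p_tf$ and $V(s)=\lambda-a\Lambda_l(R-\epsilon s)^{-2}$, the equation becomes
\[
f'=\epsilon\varphi,\qquad b\varphi'=-\epsilon\Psi,\qquad\text{where }\Psi=F\varphi+Vf .
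\]
We solve it on $[s_0,1]$ through the system
\[
f(s)=1+\epsilon\int_{s_0}^s\varphi,\qquad\varphi(s)=-\frac{V(s_0)}{F(s_0)}-\epsilon\int_{s_0}^s\frac{\Psi-\Psi(s_0)}b .
\]
Since $b$ has a simple zero at $s_0$, the right side is an affine map of $C^1[s_0,1]^2$ whose linear part has norm $O(\epsilon)$, for fixed $l$ and bounded $\lambda$. Its fixed point satisfies $\Psi(s_0)=0$, so it solves the differential equation, and $f\in C^2[s_0,1]$. The fixed point is holomorphic in $\lambda$. Locally uniformly in $\lambda$,
\[
f(1)\to1,\qquad\varphi(1)\to\frac{\lambda-a(s_0)\Lambda_lR^{-2}}{|F_0|}\qquad\text{as }\epsilon\to0 .
\]

Write $\lambda=\kappa z^2/R^2$ with $\Re z>0$. In the interior, the regular solution has radial part $j(r)=r^{1-d/2}J_\nu(zr/R)$. Suppose that
\begin{equation}\label{eq:match}
f(1)\,j'(R-\epsilon)+\varphi(1)\,j(R-\epsilon)=0 .
\end{equation}
Then $fY_l$ and a multiple of $jY_l$ join to a $C^1$ function on $\Mb$, which is $C^2$ by the equation. By Theorem \ref{thm:main}, $\lambda$ is then an eigenvalue.

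Define $B\in(0,\pi/2)$ by $\sec^2B=a(s_0)/\kappa=\frac{d+2}{d+1}$, and put $G_0=R|F_0|/\kappa>0$. As $\epsilon\to0$, a constant multiple of the left side of \eqref{eq:match} converges locally uniformly to
\[
W_\nu(z)=\big(z^2-\Lambda_l\sec^2B\big)J_\nu(z)+G_0\Big(zJ_\nu'(z)+\big(1-\tfrac d2\big)J_\nu(z)\Big).
\]
By Hurwitz's theorem, it suffices to find zeros $z_\nu$ of $W_\nu$, for a sequence of values of $\nu$, with $\Re z_\nu>0$ and $\Im z_\nu^2\to\infty$.

Put $\theta_\nu=\nu(\tan B-B)-\pi/4$. Debye's expansions \cite[\S10.19(ii)]{DLMF} state that
\[
J_\nu(\nu\sec B)=\sqrt{\frac2{\pi\nu\tan B}}\,\big(\cos\theta_\nu+O(\nu^{-1})\big),\qquad J_\nu'(\nu\sec B)=-\sqrt{\frac{\sin2B}{\pi\nu}}\,\big(\sin\theta_\nu+O(\nu^{-1})\big).
\]
The numbers $\tan B=(d+1)^{-1/2}$ and $e^{iB}$ are algebraic. If $(\tan B-B)/\pi$ were rational, then $e^{i\tan B}$ would be algebraic, contrary to Lindemann's theorem. So there is a sequence $l\to\infty$ along which $\cos\theta_\nu\to0$. Along this sequence put
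\[
Y(\zeta)=\frac{J_\nu(\nu\sec B+\zeta)}{J_\nu'(\nu\sec B)},\qquad\omega=\sin B .
\]
Then $Y(0)\to0$ and $Y'(0)=1$, and Bessel's equation for $Y$ converges to $Y''+\omega^2Y=0$. Hence $Y\to\omega^{-1}\sin\omega\zeta$ locally uniformly in $\mathbb C$, and
\[
\frac{W_\nu(\nu\sec B+\zeta)}{\nu\sec B\;J_\nu'(\nu\sec B)}\to\frac{2\zeta\sin\omega\zeta}\omega+G_0\cos\omega\zeta .
\]
The limit vanishes at $\zeta=iy_0$, where $y_0>0$ solves $2y_0\tanh\omega y_0=G_0\omega$. By Hurwitz's theorem again, $W_\nu$ has a zero $z_\nu=\nu\sec B+iy_0+o(1)$. Then $\Im z_\nu^2\sim2y_0\nu\sec B\to\infty$, as required. \qed

\subsection{Proof of Theorem \ref{thm:nonreal}(ii).}
We start from the flat cylinder with coordinates $r\in[0,1]$ and $y\in\mathbb R/(2\pi/k)\mathbb Z$, where $k>0$ will be chosen below. Here $h=0$, and we fix $\epsilon<\frac12$ so small that $0<\beta<1$. Theorem \ref{thm:sym} applies, with a weight $w(r)$ on the interval $\mathcal I=(s_0\epsilon,1-s_0\epsilon)$ that does not depend on $k$. By Theorem \ref{thm:main}, the eigenfunctions $f(r)e^{inky}$ correspond to the solutions of
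\begin{equation}\label{eq:SL}
-(bwf')'+n^2k^2awf=\lambda wf\quad\text{in }\mathcal I,\qquad bwf'\to0\quad\text{at }\p\mathcal I .
\end{equation}
Since $w$ and $1/(bw)$ are integrable, this is a regular Sturm--Liouville problem, and its eigenvalues are simple.

Let $\lambda_*>0$ be the second eigenvalue for $n=0$, with real eigenfunction $f_1$. The function $a$ lies between two positive constants. So by the min-max principle, the lowest eigenvalue for $n=1$ increases continuously and strictly from $0$ to $\infty$ with $k$. Choose $k$ so that it equals $\lambda_*$, and let $f_2$ be a real eigenfunction. The modes $|n|\geq2$ have larger eigenvalues. Thus $\lambda_*$ is a semisimple eigenvalue of $T$, and its eigenspace is spanned by
\[
u_1=f_1,\qquad u_2=f_2\cos ky,\qquad u_3=f_2\sin ky .
\]
Its Riesz projection $\Pi$ is the restriction to $\HH$ of the orthogonal projection in $L^2(M_+,w)$, because the self-adjoint operator of Theorem \ref{thm:sym} extends $T$.

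For real $\psi\in C_c^\infty(\mathcal I)$, consider the metrics
\[
dr^2+\big(1+\tau\psi(r)\cos ky\big)^2dy^2 .
\]
For small $\tau$ they all have the same $t$, $\Gamma$ and $\beta$, and the same space $\HH$ up to equivalence of norms. The corresponding operators $T_\tau$ differ from $T$ by second order operators with Lipschitz coefficients that are compactly supported in $M_+$ and analytic in $\tau$. By Proposition \ref{prop:domain}, they form a holomorphic family with common domain $\Dom T$. Differentiating \eqref{eq:D} at $\tau=0$ gives
\[
\dot T=-a\big(\psi'\cos ky\;\p_r-2\psi\cos ky\;\p_y^2+k\psi\sin ky\;\p_y\big).
\]
By first order perturbation theory for a semisimple eigenvalue \cite[Chs. II, VII]{K}, the eigenvalues of $T_\tau$ near $\lambda_*$ are $\lambda_*+\tau\mu_j+o(\tau)$, where the $\mu_j$ are the eigenvalues of $\Pi\dot T$ on the eigenspace. It remains to choose $\psi$ so that some $\mu_j$ is not real.

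The operator $\dot T$ preserves parity in $y$, so $\Pi\dot T$ preserves the span of $u_1$ and $u_2$. Integrating in $y$, and then by parts in $r$, we find in $L^2(M_+,w)$ that $\langle\dot Tu_1,u_1\rangle=\langle\dot Tu_2,u_2\rangle=0$ and
\[
\langle\dot Tu_1,u_2\rangle=\frac\pi k\int_{\mathcal I}\psi\,g_1\,dr,\qquad\langle\dot Tu_2,u_1\rangle=\frac\pi k\int_{\mathcal I}\psi\,g_2\,dr,
\]
where
\[
g_1=(awf_1'f_2)',\qquad g_2=(awf_1f_2')'-k^2awf_1f_2 .
\]

We claim that $g_1$ and $g_2$ are linearly independent. Let $\mathcal W=f_1f_2'-f_1'f_2$. By \eqref{eq:SL},
\[
(bw\mathcal W)'=k^2awf_1f_2,\qquad\text{and so}\qquad g_2-g_1=\big((a-b)w\mathcal W\big)' .
\]
In particular, $g_2-g_1$ vanishes on $(\epsilon,1-\epsilon)$. If it vanished on all of $\mathcal I$, then so would $(a-b)w\mathcal W$. Then $\mathcal W$, and hence $f_1f_2$, would vanish near $\p\mathcal I$, where $a\neq b$. This is impossible, since the zeros of $f_1$ and $f_2$ in $\mathcal I$ are isolated. On the other hand, $g_1$ does not vanish identically on $(\epsilon,1-\epsilon)$. Indeed, there $aw$ is constant, $f_1'$ is a nonzero sinusoid, and $f_2$ is the restriction of a nonzero entire function. Their product extends to a nonzero entire function that has zeros, so it is not constant. This proves the claim.

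We may therefore choose $\psi$ with $\int\psi g_1>0>\int\psi g_2$. In the orthogonal basis $u_1,u_2$, the matrix of $\Pi\dot T$ then has zero diagonal and off-diagonal entries of opposite signs. Its eigenvalues are nonzero and purely imaginary. Hence $T_\tau$ has non-real eigenvalues for all small real $\tau\neq0$. By Theorem \ref{thm:main}(i), they are eigenvalues of $D_\epsilon$ for the perturbed metric. \qed

\end{document}
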